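# Multi-Node Causal Representation Learning via Dimension Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahuja, Mansouri and Wang showed that a polynomial autoencoder with invariant marginals separates stable latents from unstable ones under random two-node imperfect interventions. We give a short, self-contained proof based on one observation: a linear feature that involves an unstable latent must satisfy more independent random equations than it has free coefficients. The proof needs no induction over the causal graph, no search for favorable interventions, and no terminal nodes. It also gives more. With $d$ latents, identification holds with probability one once every unstable node has been targeted $d$ times, however many nodes are targeted together. The causal mechanisms need only be measurable.

## 1 Introduction

Data collected in several domains often contain some latent factors whose distribution shifts and others whose distribution stays fixed. A learner can try to isolate the latter by requiring part of its representation to have the same distribution everywhere. The obstacle is cancellation: if several latents change at once, a mixture of them may still look invariant.

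The multi-node theorem of Ahuja et al. (2024, Theorem 3) excludes such cancellation for random interventions on pairs of nodes. Its proof starts from an earlier affine identification theorem. A probabilistic lemma then finds, for each unstable node, a "good" domain in which that node is paired with a terminal node and both noise variances move in the same direction. A case analysis eliminates the coefficients of two terminal nodes, and an induction eliminates the rest. Both steps cancel moment generating functions.

**Contributions.** We replace the good domains, the case analysis and the induction by a dimension count. Scale a linear feature so that its last nonzero coefficient, in causal order, equals one. At most $d-1$ coefficients remain free. Every intervention on that last node, whatever else it targets, adds an equation with a freshly drawn variance on one side. Almost surely, $d$ such equations have no common solution.

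For latents with finite variances, the count is a single identity, equation (5) below. This already covers the setting of the original argument, which presupposes finite moment generating functions. Since the theorem as stated assumes no moments, we also carry out the count for arbitrary latents. We prove affine identification as well, so no earlier identification result is invoked.

## 2 Related Works

The closest work is Ahuja et al. (2024), whose arXiv numbering we use. The model and Theorem 3 are theirs, as is the device of splitting a feature into the noise of one node and an independent remainder. Their hypothesis asks for two terminal nodes in the graph, while their base case takes both to be unstable. These conditions differ: consider an isolated stable node together with an unstable edge $2\to3$. When both terminal nodes are unstable, their argument can be freed of moments by using characteristic functions. Our proof covers both readings. Table 1 compares the arguments. Their results on single-node interventions and support invariance are separate, and we do not revisit them.

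Affine identification is due to Ahuja et al. (2023). We use their comparison of degrees, but express the true latents through the learned ones, which lets us apply the rank assumption directly.

Later work by Yao et al. (2025) and Huang et al. (2026) identifies invariant blocks under variability hypotheses that rule out accidental invariance by assumption. Here, ruling it out is the task. Multi-node interventions have also been studied under linear mixing (Varıcı et al., 2024) and with paired samples (Cao et al., 2026). We know of no other proof of the theorem considered here.

Lastly, both of our tools have precedents. Generic environments are used to exclude spurious features in supervised models by Arjovsky et al. (2019), Wald et al. (2021) and Chen et al. (2022). Our treatment of heavy tails adapts the random-separation argument behind the packing bound of Dudley (1978).

**Table 1.** The two proofs of the multi-node theorem.

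| | Ahuja et al. (2024) | This paper |
|---|---|---|
| Affine identification | Cited | Proved |
| Main argument | Good domains, base case, induction | Dimension count |
| Unstable terminal nodes used | Two | None |
| Interventions per node | Order $d\log(d/\delta)$ | $d$ |
| Success probability | At least $1-\delta$ | $1$ |

## 3 Identifying Stable Latents from Multi-Domain Data

**Problem statement.** Domain $0$ is observational, and domains $1,\dots,k$ are interventional. In domain $j$, a latent vector $z^{(j)}\in\mathbb R^d$ produces the observation $x=g(z^{(j)})\in\mathbb R^n$. Write $\mathcal Z$ for the union of the latent supports, and put $\mathcal X=g(\mathcal Z)$. The index set $[d]=\{1,\dots,d\}$ is partitioned into a stable part $\mathcal S$ and an unstable part $\mathcal U$.

The learner chooses a set $\hat{\mathcal S}\subseteq[d]$, an encoder $f:\mathbb R^n\to\mathbb R^d$ and a decoder $h:\mathbb R^d\to\mathbb R^n$ with

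$$h(f(x))=x\qquad\text{for all }x\in\mathcal X. \tag{1}$$

Put $\hat z=f(g(z))$. The autoencoder achieves *block-affine identification* if, for some matrix $D$ and vector $e$,

$$\hat z_{\hat{\mathcal S}}=Dz_{\mathcal S}+e\qquad\text{for all }z\in\mathcal Z. \tag{2}$$

### 3.1 Polynomial Mixing $g$

Fix $p\ge1$, and let $\mu(z)$ be the vector of all monomials in $z$ of degree at most $p$.

**Assumption 1 (Polynomial mixing).** We have $g=G\mu$ for a matrix $G$ of full column rank, and $\mathcal Z$ has nonempty interior.

**Constraint 1 (Polynomial decoder).** We have $h=H\mu$ for some matrix $H$, and $f(\mathcal X)$ has nonempty interior.

**Theorem 1 (Ahuja et al., 2023).** *Under Assumption 1, every solution of (1) that obeys Constraint 1 satisfies $\hat z=Az+c$ on $\mathcal Z$, for some invertible matrix $A$ and vector $c$.*

### 3.2 Acyclic Causal Models with Random Noise Variances

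The latents follow a structural causal model on a fixed directed acyclic graph:

$$z_i^{(j)}=q_i\big(z^{(j)}_{\mathrm{Pa}(i)}\big)+\varrho_i^{(j)},\qquad i\in[d]. \tag{3}$$

Here $\mathrm{Pa}(i)$ is the parent set of $i$, and $q_i$ is measurable. Within each domain, the noises are independent centered Gaussians. Their variances are drawn once, as follows, before any data are generated.

**Assumption 2 (Imperfect interventions).** No edge leads from $\mathcal U$ to $\mathcal S$. Each domain $j\ge1$ has a set of targets contained in $\mathcal U$. Its targets receive new noise variances, and all other nodes keep their observational variances. The observational and new variances are independent draws from a probability density on $(0,\infty)$. The target sets may be random, but are independent of these draws.

**Constraint 2 (Marginal invariance).** For every $i\in\hat{\mathcal S}$, the law of $\hat z_i$ is the same in all domains.

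**Theorem 2 (Arbitrary target sets).** *Consider model (3) under Assumptions 1 and 2, and suppose each node of $\mathcal U$ is a target in at least $d$ domains. With probability one, every solution of (1) that obeys Constraints 1 and 2 satisfies (2).*

All proofs appear in the Appendix. The exceptional null event does not depend on the autoencoder, which may therefore be chosen after seeing the domains. The constraints are always feasible: take $h=g$, $f=g^{-1}$ on $\mathcal X$, and $\hat{\mathcal S}=\mathcal S$.

The theorem we set out to prove is a special case.

**Theorem 3 (Ahuja et al., 2024).** *Consider model (3) under Assumptions 1 and 2, on a graph with at least two terminal nodes. For each $i\in\mathcal U$, generate $t$ domains, each targeting $i$ and a uniformly chosen node of $\mathcal U\setminus\{i\}$. Let $0<\delta<1$ and*

$$t>\frac{\log(d/\delta)}{\log\big(1/(1-\frac1{2d})\big)}.$$

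*With probability at least $1-\delta$, every solution of (1) that obeys Constraints 1 and 2 satisfies (2).*

## 4 Conclusions

Random multi-node interventions identify the stable latents because $d-1$ coefficients cannot compensate for $d$ independently drawn variances. This gives a direct proof of the multi-node theorem. It also shows that the terminal nodes, the uniform choice of partners, the restriction to pairs and the failure probability can all be dropped.

# Appendix

## A Theorems and Proofs

**Proof of Theorem 1.** Equation (1) says that $G\mu(z)=H\mu(\hat z)$. Applying a left inverse of $G$ gives

$$z_i=P_i(\hat z),\qquad z_i^p=Q_i(\hat z)$$

for polynomials $P_i,Q_i$ of degree at most $p$. The identity $P_i^p=Q_i$ holds on $f(\mathcal X)$, which has nonempty interior, so it holds identically. Hence $\deg P_i\le1$, and $z=B\hat z+c'$ on $\mathcal Z$ for some square matrix $B$ and vector $c'$. Since $\mathcal Z$ has nonempty interior, $B$ is invertible. ∎

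The following lemma is the dimension count. It makes no reference to the graph.

**Lemma 1.** *Fix $0\le m<d$ and $v_0>0$. Let $w_0,\dots,w_d$ be affine functions on $\mathbb R^m$ with random coefficients, and let $\xi$ be an independent standard Gaussian. Call $b\in\mathbb R^m$ a* witness *for $v=(v_1,\dots,v_d)\in(0,\infty)^d$ if*

$$w_j(b)+\sqrt{v_j}\,\xi\ \overset{\text{law}}{=}\ w_0(b)+\sqrt{v_0}\,\xi\qquad\text{for all }j\in[d]. \tag{4}$$

*Then the set of $v$ that have a witness has Lebesgue measure zero.*

**Proof when the coefficients have finite variances.** Taking variances in (4) gives

$$v_j=v_0+\operatorname{Var}w_0(b)-\operatorname{Var}w_j(b),\qquad j\in[d]. \tag{5}$$

So $v$ lies in the image of a fixed polynomial map $\mathbb R^m\to\mathbb R^d$. This image is null because $m<d$. ∎

Section A.1 proves the lemma without moments.

**Proof of Theorem 2.** No edge leads from $\mathcal U$ to $\mathcal S$, so we can number the nodes in a topological order that lists $\mathcal S$ first.

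Fix $s\in\mathcal U$. Condition on the target sets and on all variance draws except the new variances of node $s$. Relabel the first $d$ domains that target $s$ as $1,\dots,d$. For $j=0,\dots,d$, put

$$v_j=\operatorname{Var}\varrho_s^{(j)},\qquad w_j(b)=b^\top z^{(j)}_{<s}+q_s\big(z^{(j)}_{\mathrm{Pa}(s)}\big),\quad b\in\mathbb R^{s-1}.$$

The coefficients of $w_j$ depend only on the noises of nodes before $s$. They are therefore independent of $\varrho_s^{(j)}$, and the conditioning fixes their law. The vector $(v_1,\dots,v_d)$ still has a density, so by Lemma 1 it almost surely has no witness.¹ Since $\mathcal U$ is finite, this holds almost surely for all $s\in\mathcal U$ at once.

On this event, take any solution of (1) obeying both constraints, and any $i\in\hat{\mathcal S}$. By Theorem 1, $\hat z_i=a^\top z+c_i$ with $a\neq0$. Let $s$ be the last index with $a_s\ne0$. If $s\in\mathcal U$, then in the domains chosen for $s$,

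$$\frac{\hat z_i^{(j)}-c_i}{a_s}=w_j(b)+\varrho_s^{(j)},\qquad\text{where } b=\frac{a_{<s}}{a_s}.$$

Constraint 2 makes $b$ a witness, which is impossible. Hence $s\in\mathcal S$, and so $a_{\mathcal U}=0$. This is (2). ∎

¹ The event that a witness exists is measurable. For fixed targets, the characteristic functions in (4) are jointly continuous in $b$ and all the variances, by dominated convergence applied to the Gaussian noise density. The event is thus the projection of a $\sigma$-compact set.

**Proof of Theorem 3.** If $\mathcal U$ is empty, Theorem 1 suffices. Otherwise the choice of partners requires $d\ge2$. Since $\log\big(1/(1-\frac1{2d})\big)\le\frac1{2d-1}$, we have

$$t>(2d-1)\log2\ \ge\ \tfrac32 d\log 2\ >\ d.$$

Theorem 2 applies. ∎

### A.1 Beyond Finite Variances

**Proof of Lemma 1 in general.** Fix an integer $R$ with $v_0\in I=[1/R,R]$. Let $V$ be the set of $v\in I^d$ that have a witness with $\|b\|\le R$. By a countable union, it suffices to show that $V$ is null. All witnesses below lie in this ball.

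*A substitute for the variance.* Let $\Delta_j$ be the difference of two independent copies of the affine function $w_j$. Put $K_u(y)=\sqrt{\pi/u}\,e^{-y^2/(4u)}$, and define

$$J_j(b,u)=\int_{\mathbb R}\big|\mathbb E\,e^{\mathrm i\tau w_j(b)}\big|^2e^{-u\tau^2}\,d\tau=\mathbb E\,K_u(\Delta_j(b)).$$

The two forms agree by Fubini's theorem. The integrand is the squared modulus of the characteristic function of $w_j(b)+\sqrt u\,\xi$. Hence (4) implies $J_j(b,v_j)=J_0(b,v_0)$.

By the first form, $\partial_uJ_j$ is continuous and strictly negative. By compactness, there is $\eta>0$ with $\partial_uJ_j\le-\eta$ for all $j$, all $\|b\|\le R$ and all $u\in I$.

Let $T$ be an independent standard Cauchy variable. Let $\pi_j(b,b')$ be the probability that $T$ lies strictly between $\Delta_j(b)$ and $\Delta_j(b')$. Equivalently, it is the probability that the random hyperplane $\{\Delta_j=T\}$ separates $b$ from $b'$. Uniformly in $u\in I$, the derivative $|K_u'|$ is at most a constant $L$ times the Cauchy density. The second form therefore gives

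$$|J_j(b,u)-J_j(b',u)|\le L\,\pi_j(b,b').$$

If $b,b'$ are witnesses for $v,v'\in V$, it follows that

$$
\begin{aligned}
\eta|v_j-v_j'|&\le|J_j(b,v_j)-J_j(b,v_j')|\\
&\le|J_0(b,v_0)-J_0(b',v_0)|+|J_j(b',v_j')-J_j(b,v_j')|\\
&\le L\big(\pi_0(b,b')+\pi_j(b,b')\big).
\end{aligned}
$$

With $\gamma=\eta/L$, we obtain

$$\sum_{j=0}^d\pi_j(b,b')\ge\gamma\|v-v'\|_\infty. \tag{6}$$

*The count.* Partition $\mathbb R^d$ into a grid of cubes of side $1/N$, and suppose $V$ meets $M$ of them. From each of these cubes choose one point of $V$, together with a witness. Draw $N$ copies of each of the $d+1$ random hyperplanes, all independently. Discard any copy with constant $\Delta_j$, since it separates nothing. Almost surely no chosen witness lies on a hyperplane.

Recall that $\ell$ hyperplanes cut $\mathbb R^m$ into at most $(\ell+1)^m$ regions. Indeed, the last hyperplane adds one region for each piece into which the others cut it, and $\ell^m+\ell^{m-1}\le(\ell+1)^m$. So we have at most $r=((d+1)N+1)^m$ regions.

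Count the ordered pairs of chosen points, equal pairs included, whose witnesses share a region. By Cauchy–Schwarz, there are at least $M^2/r$ of them. By (6), a given pair $(v,v')$ is counted with probability at most $\prod_j(1-\pi_j)^N\le e^{-\gamma N\|v-v'\|_\infty}$. Points whose cubes differ by the translation $\kappa/N$, with $\kappa\in\mathbb Z^d$, satisfy $N\|v-v'\|_\infty\ge\|\kappa\|_\infty-1$. Taking expectations gives

$$\frac{M^2}{r}\le\sum_{v,v'}e^{-\gamma N\|v-v'\|_\infty}\le M\sum_{\kappa\in\mathbb Z^d}e^{-\gamma(\|\kappa\|_\infty-1)}.$$

The last sum is finite and independent of $N$, so $M=O(N^m)$. Thus $V$ is covered by cubes of total volume $MN^{-d}=O(N^{m-d})$, which tends to zero. ∎
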